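# Safe Imitation Without Stability: One Batch of Demonstrations Costs a Logarithm of the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for imitating a continuous-action expert over a long horizon typically rest on incremental stability, or on repeated rounds in which the expert labels the learner's own rollouts. We show that neither is needed to inherit the expert's safety. Suppose that the expert lies in a ball of radius $B$ in a reproducing kernel Hilbert space and remains safe under input errors of size $\gamma$. The dynamics may be unknown, unstable, discontinuous and of any dimension. We introduce Telescoped Imitation Learning (TILe), which collects a single batch of safe, i.i.d. demonstrations and returns a policy that is safe for $T$ steps with probability $1-\varepsilon$. It uses $\tilde O\big(B^2\log T/(\gamma^2\varepsilon)\big)$ trajectories, and the hidden logarithms do not involve $T$. This is the cost of the one-step supervised problem multiplied by $\log T$.

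We prove a matching lower bound for every one-batch method whenever $B^2/\gamma^2\gtrsim\log\log T$. We also prove that standard noise injection needs a number of trajectories nearly linear in $T$, regardless of the learner. Finally, a second construction covers every online-learnable policy class, and has polylogarithmic horizon dependence for classes of polynomial sequential complexity.

## 1 Introduction

Imitation learning (IL) can replace an expensive safe controller, such as a robust model-predictive controller, by a cheap learned one. The obstacle is closed-loop distribution shift: the learner's errors change the states it visits, and it may be inaccurate on the new states.

Tu, Robey, and Matni (2021) asked when the learned policy provably keeps the expert's safety guarantee. Their algorithm, CMILe, has a horizon-independent sample complexity for smooth parametric classes. It needs known dynamics, an incrementally stable expert, and a stability constraint on every learned policy. They left three questions open:

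1. The constraint is analyzed on a whole region, but in practice is enforced only on sampled trajectories.
2. If the expert has only a Lyapunov certificate, the bounds are exponential in the problem constants.
3. For kernel policies, the error bound grows as $\sqrt T$.

Behind all three is a more basic question. *How much does the closed loop cost when nothing is assumed about the system, and the data are collected once?*

We answer this question up to logarithmic factors in the other parameters. Write $b=B^2/\gamma^2$. For scalar inputs, the worst-case number of trajectories needed for failure probability $\varepsilon$ is as follows.

| Data collection | Trajectories | Reference |
|---|---|---|
| Unperturbed expert | no finite bound | Proposition 3.3 |
| Symmetric noise injection | $\tilde\Theta(bT/\varepsilon)$ | §3.2 |
| **Best one-batch method** | $\tilde\Theta(b\log T/\varepsilon)$ | Theorems 3.1 and 4.1 |
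| Unrestricted interaction | $\Theta(b/\varepsilon)$ | standard, see §4 |

The third row hides only factors logarithmic in $b$ and $1/\varepsilon$. Its lower bound loses a factor of at most $\log\log T$ when $b\lesssim\log\log T$.

Our method passes the expert's actions through a randomized filter during data collection, and passes the learned actions through the same filter at deployment. The filter stays within the safety margin, yet the system can hardly tell which of the two policies is behind it. The deployed closed loop therefore has nearly the same law as the demonstrations.

This addresses all three questions. No stability constraint is imposed. A Lyapunov-stable expert gives polynomial constants (Corollary 3.2). For kernel policies, $\sqrt T$ becomes $\sqrt{\log T}$.

### 1.1 Related Work

**Imitation with stability.** Tu et al. (2021, 2022), Pfrommer et al. (2022), Block et al. (2023), and Cao and Xie (2026) control compounding error through forms of incremental stability. Simchowitz et al. (2025) prove that, with unperturbed demonstrations of an open-loop unstable system, every learner can suffer exponential compounding. Zhang et al. (2025) avoid this by noise injection, assuming smoothness and an incrementally stable expert. We assume neither. In return, our conclusion concerns input error and safety along the learner's own trajectory. We do not claim to track the expert's nominal trajectory.

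**Noise injection and interaction.** DAgger (Ross et al., 2011) trains on the learner's rollouts, and DART (Laskey et al., 2017) perturbs the expert. Using the same perturbation in training and deployment appears in Block et al. (2023). Foster et al. (2024) compare whole-trajectory laws to get horizon-free guarantees for finite classes without stability, and we adopt that viewpoint. With independent action noise, it requires resolving policies to a precision of about $\gamma/\sqrt T$. This is cheap for parametric classes, but Proposition 3.3 shows that it costs nearly a factor of $T$ for norm-bounded ones. Sriraman et al. (2026) and Viano et al. (2026) separate offline from interactive IL using noisy experts or weaker realizability. Our expert is deterministic and realizable.

**Privacy and adaptive data analysis.** We treat the system as an analyst who queries the policy adaptively, and we borrow several ideas from that literature:

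- answering queries from a lazily updated online learner (Hardt and Rothblum, 2010; Gupta et al., 2012);
- the sparse vector technique (Dwork et al., 2009);
- description-length arguments (Dwork et al., 2015a);
- tracing attacks (Bun et al., 2014; Dwork et al., 2015b).

Nikolov, Tang, and Ullman (2026) study private online release of non-adaptive linear queries with correlated Gaussian noise, and Nikolov and Tang (2026) study the adaptive case. Lemmas A.2 and A.3 together form a statement of this kind. We claim no priority for it as a privacy result, and prove it directly because we need exactly the first power of $\log T$. Perturbing parameters instead of actions is also a known exploration method (Plappert et al., 2018).

## 2 Problem Formulation

Consider the system
$$x_{t+1}=f_t(x_t,u_t,w_t),\qquad u_t\in\mathbb R^q,\quad t=0,\dots,T-1, \tag{2.1}$$
on an arbitrary measurable state space. The maps $f_t$ are measurable and unknown. The exogenous variable $\omega=(x_0,w_0,w_1,\dots)$ has an arbitrary unknown law. It is drawn afresh in each episode, independently of the algorithm's randomness.

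During a *demonstration*, the algorithm sees the label $\pi_\star(x_t)$ at each visited state and then chooses $u_t$. During *deployment*, it sees only states.

**Definition 2.1.** A method is *one-batch* if the inputs in each demonstration depend only on a random seed, the episode's index, and what has been observed in that same episode. After $n$ demonstrations, the method may deploy any causal policy.

Thus all demonstrations can be run in parallel, before any training.

### 2.1 Regularity Assumptions

Except in §5, our only assumption is the following.

**Assumption 2.2.** There are a Hilbert space $\mathcal H$ and known measurable features $\phi_1,\dots,\phi_q$ with $\|\phi_j(x)\|\le1$, such that $\pi_\star(x)_j=\langle\theta_\star,\phi_j(x)\rangle$ for some $\|\theta_\star\|\le B$.

This covers the ball of any vector-valued reproducing kernel Hilbert space with a bounded kernel. None of our bounds depends on $\dim\mathcal H$.

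### 2.2 Robust Safety

A trajectory *stays in the tube* if
$$\|u_t-\pi_\star(x_t)\|_\infty\le\gamma\qquad\text{for all }t<T. \tag{2.2}$$
The *failure probability* of a method is the probability, over both training and deployment, that the deployed trajectory leaves the tube.

**Definition 2.3.** The expert has *input margin* $\gamma$ for a set of safety constraints if every trajectory that stays in the tube satisfies them.

Robust model-predictive controllers (Hertneck et al., 2018) and input-to-state safe barrier controllers (Kolathaya and Ames, 2019) are designed to have such a margin. So does an incrementally input-to-state stable expert that satisfies Lipschitz state constraints with slack. For these experts, the failure probability bounds the probability of any safety violation. The tube is itself a constraint for which the expert has margin $\gamma$, so it is also the right criterion for lower bounds.

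## 3 Telescoped Imitation Learning

Let $B\ge\gamma$ and $\delta\in(0,1)$. Set
$$L=\lceil\log_2(B/\gamma)\rceil+4,\qquad \Lambda=\log\frac{14LqT}{\delta},\qquad \tau=\frac{\gamma}{L+1},\qquad \sigma=\frac{\tau}{6\sqrt\Lambda}. \tag{3.1}$$
A *standard Gaussian functional* is a centered Gaussian process $G$ on $\mathcal H$ with $\mathbb E\,G(\psi)G(\psi')=\langle\psi,\psi'\rangle$. In finite dimensions, it is the inner product with a standard Gaussian vector.

---

**Algorithm 1** Telescoping filter $\mathrm{TF}(\theta)$, for one episode

1. Draw independent standard Gaussian functionals $G_1,\dots,G_L$. Set the *trackers* $v_1,\dots,v_L\in\mathcal H$ to zero.
2. For each time $t$ and each coordinate $j=1,\dots,q$, let $\psi=\phi_j(x_t)$ and do the following.
   - (a) Set $F_0=0$, and $F_l=\langle\theta,\psi\rangle+\sigma G_l(\psi)$ for $l=1,\dots,L$.
   - (b) For each $l$, while the residual $e=F_l-F_{l-1}-\langle v_l,\psi\rangle$ has $|e|>\tau$, update $v_l\leftarrow v_l+\tau\,\mathrm{sign}(e)\,\psi$.
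   - (c) Output $u_{t,j}=\sum_{l=1}^L\langle v_l,\psi\rangle$.

---

**Algorithm 2** Telescoped Imitation Learning (TILe)

1. Collect $n$ independent demonstrations under $\mathrm{TF}(\theta_\star)$. Let $W_i$ be the span of the features seen in the $i$th one.
2. Set $\theta_0=0$ and $\theta_i=\theta_{i-1}+\mathrm{Proj}_{W_i}(\theta_\star-\theta_{i-1})$.
3. Deploy $\mathrm{TF}(\hat\theta)$, where $\hat\theta=\frac1n\sum_{i=0}^{n-1}\theta_i$.

---

Both algorithms use $\theta_\star$ only through labels at visited states. In particular, $\theta_i$ is the closest point to $\theta_{i-1}$ that fits the labels of episode $i$. The while loop terminates, since each pass lowers $|e|$ by $\tau\|\psi\|^2$, and $e=0$ when $\psi=0$.

Let $\mathbb P_\theta$ be the law of the state/input trajectory under $\mathrm{TF}(\theta)$.

**Theorem 3.1.** *Let Assumption 2.2 hold. For every system (2.1), the following are true.*

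*(a) Each demonstration stays in the tube with probability at least $1-\delta$.*

*(b) The demonstrated and deployed laws satisfy*
$$\mathbb E\,\mathrm{KL}(\mathbb P_{\theta_\star}\|\mathbb P_{\hat\theta})\le\Gamma_n:=\frac{18L(L+1)^2B^2\Lambda}{\gamma^2n}.$$

*(c) The failure probability of TILe is at most $2\delta+2\Gamma_n$. With $\delta=\varepsilon/4$, it is at most $\varepsilon$ whenever*
$$n\ \ge\ 72L(L+1)^2\,\frac{B^2}{\gamma^2\varepsilon}\,\log\frac{56LqT}{\varepsilon}. \tag{3.2}$$

The proof is in Appendix A. Note that $L$ does not depend on $T$.

**The benefit of multiple levels.** If fresh noise is added at each step, the system can average it away and detect a learning error of size $\sigma/\sqrt T$. A single perturbation $\sigma G$, fixed for the episode, cannot be averaged away. However, the system can then learn $G$ and steer to a state where the perturbation has size $\sigma\sqrt T$.

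The filter avoids both problems. Tracker $l$ follows one increment of the telescoping sum $F_L=\sum_l(F_l-F_{l-1})$. The system learns about the noise in that increment only through updates at levels $l-1$, $l$ and $l+1$, and each update conveys $O(\log(qT))$ bits. We show that this forces the update counts to decay geometrically in $l$. The last tracker never updates, so the system learns nothing about $G_L$, and $F_L$ stays accurate.

**Run-time cost.** With explicit features, the filter evaluates $O(L)$ inner products per input coordinate. With probability $1-\delta$, it makes $O(L^2B^2/\gamma^2)$ updates in a whole demonstration. By part (b), whose proof also covers the trackers, the same holds in deployment with probability $1-2\delta-2\Gamma_n$. No optimization problem is solved online.

### 3.1 Guaranteeing Safety

The demonstrations can be kept in the tube with probability one. The first time the filter proposes an input outside the tube, hand control to the expert and discard all later states. The retained data are those of a modified system, which jumps to an absorbing state with zero features upon leaving the tube. Theorem 3.1 applies to that system, and the modification does not change the probability of leaving the tube. Hence part (c) still holds.

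We next recover stability from a Lyapunov-type assumption on the expert alone. Consider $x_{t+1}=f(x_t)+g(x_t)u_t$ with $\|g(x)\|\le B_g$. The expert is *$(\beta,\rho,\kappa)$-exponentially input-to-state stable* (E-ISS), with $\rho\in(0,1)$, if every trajectory satisfies
$$\|x_t\|\le\beta\rho^t\|x_0\|+\kappa\sum_{k<t}\rho^{t-1-k}\|\Delta_k\|,\qquad \Delta_k:=g(x_k)(u_k-\pi_\star(x_k)). \tag{3.3}$$

**Corollary 3.2.** *Suppose that the expert is $(\beta,\rho,\kappa)$-E-ISS, and replace the feature bound in Assumption 2.2 by $\|\phi_j(x)\|\le L_\phi\|x\|$. Fix $0<a\le(1-\rho)/(2\kappa)$, and suppose $\gamma:=a/(B_gL_\phi\sqrt q)\le B$. Then one batch of size (3.2) gives a policy for which, with probability at least $1-\varepsilon$,*
$$\|x_t\|\le\beta\Big(\frac{1+\rho}2\Big)^t\|x_0\|\quad\text{for all }t\le T,\qquad\quad \sum_{t<T}\|\Delta_t\|\le\frac{2a\beta\|x_0\|}{1-\rho}.$$

*Proof.* Write $u_t=L_\phi\|x_t\|\tilde u_t$ and treat $\tilde u_t$ as the input. The expert then has features $\phi_j(x)/(L_\phi\|x\|)$, taken to be zero at $x=0$, so Theorem 3.1 applies.

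In the tube for $\tilde u$ we have $\|\Delta_t\|\le a\|x_t\|$. Since $\kappa a\sum_{k<t}\rho^{t-1-k}(\rho+\kappa a)^k=(\rho+\kappa a)^t-\rho^t$, induction in (3.3) gives $\|x_t\|\le\beta(\rho+\kappa a)^t\|x_0\|$. Both claims follow. $\square$

The sum of the $\|\Delta_t\|$ is the imitation loss of Tu et al. (2021). Their E-ISS result (Proposition 4.7) has constants exponential in $1/(1-\rho)$, and constrains each learned policy to be E-ISS. Corollary 3.2 has polynomial constants, imposes no constraint, and does not need to know $f$ or $g$.

### 3.2 The Importance of the Filter

A method uses *symmetric noise injection* if it applies $u_t=\pi_\star(x_t)+\zeta_t$ in demonstrations, where $\zeta_t$ is symmetric about zero given all earlier observations. The noise law may depend on the state and on previous episodes, as in DART. The learner and the deployed policy are unrestricted.

**Proposition 3.3.** *Let $q=1$, $b\ge4$, $T\ge4$ and $\varepsilon\le1/16$. There is a feature map for which every symmetric noise injection method with worst-case failure probability at most $\varepsilon$ needs*
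$$n=\Omega\Big(\frac{bT}{\varepsilon\log(bT)}\Big).$$
*If $\zeta_t\equiv0$, no finite $n$ suffices for all feature maps.*

The proof is in Appendix B.2. The bound is tight up to logarithms. Indeed, use white Gaussian noise of variance $\sigma^2=\gamma^2/(2\log(2T/\delta))$ in both phases, with the estimate $\hat\theta$ of Algorithm 2. By (A.5), the expected divergence is at most $TB^2/(2\sigma^2n)$, and (A.1) then bounds the failure probability.

## 4 The Logarithm Is Necessary

**Theorem 4.1.** *There are universal constants $c,C>0$ with the following property. Let $q=1$, $b\ge C$, $T\ge C$ and $\varepsilon\le1/4$. There is a finite-dimensional feature map such that every one-batch method with*
$$n\ \le\ \frac{c\,b\log T}{\varepsilon\,\big(1+b^{-1}\log\log T\big)}$$
*has failure probability greater than $\varepsilon$ on some instance that satisfies Assumption 2.2 and has deterministic dynamics.*

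In the hard instances of Appendix B.1, the system uses about $\sqrt T$ inputs to reconstruct a vector of dimension $\Theta(\log T)$. It then runs a tracing test. A controller that has seen the current labels rarely passes this test, whereas one that has not seen them usually does. Passing leads to states that the demonstrations seldom cover.

**Comparison with interaction.** An interactive learner can play its current estimate $\theta$. After each episode that leaves the tube, it projects $\theta$ onto the hyperplane of one violated label. Each projection lowers $\|\theta-\theta_\star\|^2$ by more than $\gamma^2$, so there are at most $b$ of them. A uniformly random iterate therefore fails with probability at most $b/n$. This standard argument is tight already for $T=1$, as $\lfloor b/4\rfloor$ orthonormal features with labels $\pm2\gamma$ show.

Interaction thus gives a strict advantage, even for a deterministic realizable expert. Up to the factors noted in §1, that advantage is $\log T$.

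## 5 General Policy Classes

We now drop Assumption 2.2 and let $\pi_\star$ belong to an arbitrary known class $\Pi$. We view policies as real functions of queries $z=(x,j)$.

Consider a complete binary tree whose internal nodes carry a query $z$ and a threshold $s$. A class $V$ *$\alpha$-shatters* the tree if, for every root-to-leaf path, some $\pi\in V$ has $\pi(z)\ge s+\alpha/2$ at each right turn and $\pi(z)\le s-\alpha/2$ at each left turn. The *sequential fat-shattering dimension* $\mathrm{fat}_\alpha(V)$ is the largest depth of an $\alpha$-shattered tree, with $\mathrm{fat}_\alpha(\emptyset)=-1$. We assume that $\mathrm{fat}_\alpha(\Pi)$ is finite for all $\alpha>0$. For bounded classes, this characterizes online learnability (Rakhlin et al., 2015).

Following the standard optimal algorithm (Littlestone, 1988; Rakhlin et al., 2015), define
$$V^\alpha(z,a)=\{\pi\in V:|\pi(z)-a|\le\alpha\},\qquad p_V^\alpha(z)\in\arg\max_{a\in\mathbb R}\ \mathrm{fat}_\alpha\big(V^\alpha(z,a)\big).$$
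As is customary, we assume that these selections are measurable.

---

**Algorithm 3** Gated filter around a policy $h$, for one episode

1. Set $\alpha=\gamma/4$, $\lambda=\alpha/\log(qT/\delta)$ and $V=\Pi$.
2. At each query $z$, let $a$ be $h(z)$ plus fresh Laplace noise of scale $\lambda$.
   - (a) If $V\neq\emptyset$ and $|a-p_V^\alpha(z)|\ge3\alpha$, *release*: output $a$ and set $V\leftarrow V^\alpha(z,a)$.
   - (b) Otherwise, output $p_V^\alpha(z)$.

---

We collect demonstrations with $h=\pi_\star$ and deploy with $h=\hat\pi$. Let $\mathrm{err}_\eta(\hat\pi)$ be the probability that a fresh demonstration visits a state with $\|\hat\pi(x)-\pi_\star(x)\|_\infty>\eta$.

**Theorem 5.1.** *Let $M=\mathrm{fat}_{\gamma/4}(\Pi)+1$. For every system (2.1), each demonstration stays in the tube with probability at least $1-\delta$, and the following are true.*

*(a) For every policy $\hat\pi$ and every $\eta>0$, the deployed trajectory leaves the tube with probability at most*
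$$2\delta+2\,\mathrm{err}_\eta(\hat\pi)+256M\,\frac{\eta^2}{\gamma^2}\log^2\frac{qT}\delta.$$

*(b) There is a one-batch method with failure probability at most $\varepsilon$ whenever*
$$n\ge\frac4\varepsilon\,\mathrm{fat}_{\eta/3}(\Pi),\qquad\text{where }\ \eta=\frac{\gamma\sqrt\varepsilon}{32\sqrt M\log(8qT/\varepsilon)}.$$

The proof is in Appendix C. Part (a) holds however $\hat\pi$ was trained, and $\mathrm{err}_\eta$ can be estimated on held-out demonstrations. It therefore certifies the closed loop without any rollout of the learned policy.

If $\mathrm{fat}_\alpha(\Pi)=O(\alpha^{-p})$, the horizon dependence in part (b) is $O(\log^pT)$.

For a parametric example, suppose that $\Pi$ has $k$ parameters in a ball of radius $B_\theta$, and is $L_\theta$-Lipschitz in them in the supremum norm. The policies witnessing the leaves of a shattered tree are $\alpha$-separated, so $\mathrm{fat}_\alpha(\Pi)\le k\log_2(1+2L_\theta B_\theta/\alpha)$. Part (b) then needs $\tilde O\big((k/\varepsilon)\log\log T\big)$ trajectories, with no stability assumption.

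## 6 Conclusion and Future Work

A safety margin alone lets an expert's guarantee be transferred from one batch of demonstrations, on any system. For kernel policies, the closed loop multiplies the supervised sample complexity by $\log T$, up to logarithms in the other parameters.

Several questions remain. Our bounds differ by a factor of $\log^3(B/\gamma)$, by the terms other than $T$ inside the logarithm of (3.2), and by $\log\log T$ when $B/\gamma$ is very small. The deployed policies are randomized and have memory, and we assume exact, realizable labels. The lower bounds use unknown, discontinuous, high-dimensional dynamics, so better rates may be possible under further structure. Algorithm 3 need not be computationally efficient, and we do not claim that its rate is optimal.

## A Proof of Theorem 3.1

### A.1 Preliminary Results

For any laws $P,Q$ and any event $A$, we have $(\sqrt{Q(A)}-\sqrt{P(A)})^2\le\int(\sqrt{dP}-\sqrt{dQ})^2\le\mathrm{KL}(P\|Q)$. Hence
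$$Q(A)\le2P(A)+2\,\mathrm{KL}(P\|Q). \tag{A.1}$$

Let $K=qT$, and list the features processed in an episode as *queries* $\psi_1,\dots,\psi_K$. Given $\omega$, each query is a function of the earlier outputs.

An update is described by a triple $(l,k,s)$, consisting of its level, query index and sign. Given $\omega$, the finite list of updates determines all outputs and queries. So only countably many queries are possible. We realize each $G_l$ as a linear map on their algebraic span, by assigning independent standard normal values to a Gram–Schmidt basis. This makes the manipulations below valid in infinite dimensions.

Put $G_0=0$ and $H_l=G_l-G_{l-1}$. Tracker $l$ follows the linear functional $D_l$, where
$$D_1=\langle\theta,\cdot\rangle+\sigma H_1,\qquad D_l=\sigma H_l\quad(l\ge2).$$

**Lemma A.1.** *Suppose that tracker $l$ makes $N\ge1$ updates, with signed queries $\xi_1,\dots,\xi_N$, so that $v_l=\tau z$ for $z=\sum_i\xi_i$. Then $z\ne0$ and $D_l(z)>\tau\sqrt N\|z\|$.*

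*Proof.* Let $z_i=\xi_1+\dots+\xi_i$. The update condition gives $D_l(\xi_i)>\tau+\tau\langle z_{i-1},\xi_i\rangle$. Moreover,
$$2\sum_i\langle z_{i-1},\xi_i\rangle=\|z\|^2-\sum_i\|\xi_i\|^2\ge\|z\|^2-N.$$
Summing over $i$ gives $D_l(z)>\frac\tau2(N+\|z\|^2)\ge\tau\sqrt N\|z\|$. In particular $D_l(z)>0$, so $z\neq0$. $\square$

**Lemma A.2 (Accuracy).** *Let $\|\theta\|\le B$. With probability at least $1-\delta$, every output of $\mathrm{TF}(\theta)$ is within $\gamma$ of $\langle\theta,\psi_k\rangle$, and there are at most $5B^2/\tau^2$ updates.*

*Proof.* Condition on $\omega$.

**Step 1: replays.** Fix $l\in[L]$ and let $I_l=\{l-1,l,l+1\}\cap[L]$. A *record* $R$ is a nonempty finite sequence of triples in $I_l\times[K]\times\{\pm1\}$. There are at most $(6K)^N$ records of length $N$.

The *replay* of $R$ is the episode in which trackers outside $I_l$ follow Algorithm 1, while trackers in $I_l$ make exactly the updates listed in $R$. Let $\psi_k^R$ be its queries, and set
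$$z^R=\sum_{(l,k,s)\in R}s\,\psi_k^R,$$
where the sum runs over the entries at level $l$, with multiplicity.

A tracker $j\notin I_l$ uses only $G_{j-1}$ and $G_j$, and neither index lies in $\{l-1,l\}$. Hence, for each fixed $R$, the vector $z^R$ is independent of $H_l$. Given $z^R$, the variable $H_l(z^R)$ is a centered Gaussian of variance at most $2\|z^R\|^2$. Therefore the inequality
$$H_l(z^R)\le2\sqrt{\Lambda|R|}\,\|z^R\| \tag{A.2}$$
fails with probability at most $e^{-\Lambda|R|}$. Since $6Ke^{-\Lambda}\le1/2$, a union bound shows that it holds for all $l$ and all $R$, except with probability $12LKe^{-\Lambda}$.

Consider one further replay, in which tracker $L$ never updates and the others follow Algorithm 1. Its queries $\psi_k^\circ$ are independent of $G_L$. So, except with probability $2Ke^{-\Lambda}$,
$$|G_L(\psi_k^\circ)|\le\sqrt{2\Lambda}\qquad\text{for all }k. \tag{A.3}$$
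The total exceptional probability is at most $14LKe^{-\Lambda}=\delta$. From now on, assume (A.2) and (A.3).

**Step 2: the update counts decay.** Let $N_l$ be the number of updates at level $l$ in the actual episode, and put $N_0=N_{L+1}=0$.

Suppose $N_l\ge1$, and let $R$ list the actual updates at the levels in $I_l$. By induction on $k$, the replay of $R$ is the actual episode. So $z^R$ is the vector $z$ of Lemma A.1. Combining that lemma with (A.2) and $2\sigma\sqrt\Lambda=\tau/3$ gives
$$\tau\sqrt{N_l}<B\,\mathbf 1\{l=1\}+\frac\tau3\sqrt{N_{l-1}+N_l+N_{l+1}}. \tag{A.4}$$

For $l\ge2$, this yields $8N_l\le N_{l-1}+N_{l+1}$, which also holds when $N_l=0$. Backward induction from $N_{L+1}=0$ gives $7N_l\le N_{l-1}$ for $2\le l\le L$.

For $l=1$, we have $\frac13\sqrt{N_1+N_2}\le\frac12\sqrt{N_1}$. So (A.4) gives
$$N_1<\frac{4B^2}{\tau^2}\le(L+1)^24^{L-3}\le7^{L-1},$$
and this too holds when $N_1=0$. The last two inequalities use $B/\gamma\le2^{L-4}$ and $L\ge4$. Therefore $N_L=0$, and $\sum_lN_l\le\frac76N_1\le5B^2/\tau^2$.

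**Step 3: telescoping.** Since $N_L=0$, the actual queries are the $\psi_k^\circ$. After step 2(b) of Algorithm 1, we have $|\langle v_l,\psi_k\rangle-D_l(\psi_k)|\le\tau$ for every $l$. Also $\sum_lD_l=\langle\theta,\cdot\rangle+\sigma G_L$. By (A.3), the output differs from $\langle\theta,\psi_k\rangle$ by at most
$$L\tau+\sigma\sqrt{2\Lambda}\le(L+1)\tau=\gamma.\qquad\square$$

**Lemma A.3 (Insensitivity).** *Let $W=\mathrm{span}(\psi_1,\dots,\psi_K)$. For all $\theta,\theta'\in\mathcal H$,*
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\le\frac L{2\sigma^2}\,\mathbb E_\theta\|\mathrm{Proj}_W(\theta-\theta')\|^2.$$

*Proof.* Apply Gram–Schmidt to the queries as they arrive, obtaining $e_1,\dots,e_K$. Take $e_k=0$ if $\psi_k$ lies in the span of its predecessors. Define
$$Y_k=\big(\langle\theta,e_k\rangle+\sigma G_l(e_k)\big)_{l=1}^L.$$
At query $k$, the filter uses only the values $F_l=\sum_{i\le k}\langle\psi_k,e_i\rangle Y_{i,l}$. Thus the whole run is a function of $(\omega,Y_1,\dots,Y_K)$, and $e_k$ is a function of $(\omega,Y_1,\dots,Y_{k-1})$. These functions do not depend on the filter's parameter $\theta$.

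Condition on $(\omega,Y_1,\dots,Y_{k-1})$. If $e_k=0$, then $Y_k=0$. Otherwise, $e_k$ is a unit vector orthogonal to every direction observed so far, so $Y_k\sim\mathcal N(\langle\theta,e_k\rangle\mathbf 1,\sigma^2I_L)$. In both cases, the conditional divergence between the two runs is $L\langle\theta-\theta',e_k\rangle^2/(2\sigma^2)$. The chain rule and data processing complete the proof. $\square$

### A.2 Proof of Theorem 3.1

Part (a) is Lemma A.2 with $\theta=\theta_\star$.

For part (b), define the convex function $\mathcal R(\theta)=\mathbb E_{\theta_\star}\|\mathrm{Proj}_W(\theta_\star-\theta)\|^2$. By the Pythagorean theorem,
$$\|\mathrm{Proj}_{W_i}(\theta_\star-\theta_{i-1})\|^2=\|\theta_\star-\theta_{i-1}\|^2-\|\theta_\star-\theta_i\|^2.$$
Since $W_i$ is independent of $\theta_{i-1}$, the left side has expectation $\mathbb E\,\mathcal R(\theta_{i-1})$. Summing over $i$ and using convexity, we obtain
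$$\mathbb E\,\mathcal R(\hat\theta)\le B^2/n. \tag{A.5}$$
Lemma A.3 then bounds the expected divergence by $LB^2/(2\sigma^2n)=\Gamma_n$.

For part (c), apply (A.1) with $P=\mathbb P_{\theta_\star}$, $Q=\mathbb P_{\hat\theta}$, and $A$ the event of leaving the tube. Then take expectations over the data. $\square$

## B Lower Bounds

In both proofs, we fix the features and draw the rest of the instance at random. A lower bound on the average failure probability then holds for some fixed instance. Both systems have an absorbing state whose feature is zero.

### B.1 Proof of Theorem 4.1

**Parameters.** Let $C_0=10^5$ and $b\ge2C_0$. Set
$$d=\Big\lfloor\frac{\log_2T}2\Big\rfloor,\quad J=\min\Big\{\lceil\log_2d\rceil,\Big\lfloor\frac b{2C_0}\Big\rfloor\Big\},\quad r=\Big\lceil\frac{\log_2d}J\Big\rceil,\quad m=\frac{bd}{2C_0r}.$$
Let $r_j=r+j+3$ for $j\le J$, and $m_j=\lceil m2^{-r(j-1)}\rceil$ for $j\le J+1$. For large $T$, we have $r_j\le d/32$ and $J2^d+1\le T$.

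Since $r=O(1+b^{-1}\log\log T)$, it suffices to show that the failure probability exceeds $\varepsilon$ when $n\le m/(128\varepsilon)$.

We use one elementary estimate. If $U\subseteq[d]$ has $|U|\le d/16$, and $S$ is a uniformly random subset of $[d]$ of size $s$, then
$$\mathbb P(|S\cap U|\ge s/2)\le\binom s{\lceil s/2\rceil}16^{-\lceil s/2\rceil}\le2^{-s}. \tag{B.1}$$

**Random parameters.** Draw the following uniformly and independently:

- a vector $\bar y_j\in\{\pm1\}^d$, for each $j\le J$;
- a set $S_{j,k}\subseteq[d]$ of size $r_j$, for each $j\le J$ and $k\le m_j$;
- a sign $s_k$, for each $k\le m_{J+1}$.

Let $y_{j,k}$ be $\bar y_j$ with the coordinates in $S_{j,k}$ flipped.

**Features and expert.** The space $\mathcal H$ is an orthogonal sum of copies of $\mathbb R^d$, indexed by $(j,k)$ for $j\le J$ and $0\le k\le m_j$, together with unit vectors $e_1,\dots,e_{m_{J+1}}$.

Put $A=32\gamma\sqrt{2/d}$. The parameter $\theta_\star$ equals $A\bar y_j$ on block $(j,0)$ and $A(y_{j,k}-\bar y_j)$ on block $(j,k)$. Its coefficient on $e_k$ is $2\gamma s_k$.

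For $\nu\in\{\pm1\}^d$, the *probe* $(j,k,\nu)$ is the unit vector equal to $\nu/\sqrt{2d}$ on each of the blocks $(j,0)$ and $(j,k)$. Its label is $32\gamma\langle y_{j,k},\nu\rangle/d$.

We have $\sum_j2^{-r(j-1)}r_j\le2r+10\le12r$, $\sum_jr_j\le Jd/32$, and $m_{J+1}\le1+m/d$. Therefore
$$\frac{\|\theta_\star\|^2}{\gamma^2}=2048J+\frac{8192}d\sum_{j\le J}m_jr_j+4m_{J+1}\le C_0\Big(J+\frac{rm}d\Big)\le b,$$
and Assumption 2.2 holds.

**Dynamics.** With probability $1-4\varepsilon$, the initial state is absorbing. Otherwise the episode is *active*, and its initial state contains independent uniform *types* $k_j\in[m_j]$ for $j\le J+1$. The state stores the types, the time, and the past inputs.

An active episode proceeds in stages. In stage $j\le J$, the features are the $2^d$ probes $(j,k_j,\nu)$, in a fixed order. Let $u(\nu)$ be the corresponding inputs. Let $o$ be the lexicographically first point of $\{\pm1\}^d$ such that
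$$|u(\nu)-32\gamma\langle o,\nu\rangle/d|\le\gamma\qquad\text{for all }\nu,$$
if one exists. Note that $o$ depends only on the inputs.

If the stage stays in the tube, then $y_{j,k_j}$ satisfies these inequalities, so $o$ exists. Comparing the two points at $\nu=y_{j,k_j}$ bounds their Hamming distance:
$$\mathrm{dist}(o,y_{j,k_j})\le d/32. \tag{B.2}$$

The episode *passes* stage $j$ if the stage stays in the tube and $o$ differs from $y_{j,k_j}$ on at least half of $S_{j,k_j}$. It then enters stage $j+1$. Otherwise it is absorbed. Stage $J+1$ is a single step with feature $e_{k_{J+1}}$, followed by absorption.

**Step 1: demonstrations rarely pass.** Fix a demonstration and a stage $j\le J$. Condition on the method's seed, the initial state, the parameters of the earlier stages, and $y_{j,k_j}$.

Because the method is one-batch, this determines whether the episode reaches stage $j$, and its inputs there. Because $\bar y_j$ is uniform, $S_{j,k_j}$ is still uniform. By (B.1) and (B.2), the conditional probability of passing is at most $2^{-r_j}$.

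A demonstration therefore reaches stage $j\le J+1$ with probability at most $4\varepsilon\,2^{-(r+1)(j-1)}$.

**Step 2: the deployed types are usually new.** Condition on the deployed episode being active, and let $k_j$ now denote its types. Call stage $j$ *fresh* if no demonstration reaches stage $j$ with type $k_j$.

The deployed types are independent of the data. So the probability that some stage is not fresh is at most
$$\sum_{j=1}^{J+1}\frac{4\varepsilon n\,2^{-(r+1)(j-1)}}{m_j}\le\frac{8\varepsilon n}m\le\frac1{16}.$$

**Step 3: a deployed policy that stays in the tube usually passes.** Fix $j\le J$, and condition on all randomness except $S_{j,k_j}$.

Whether a demonstration reaches stage $j$ is decided by its own earlier stages, so the conditioning determines whether stage $j$ is fresh. If it is fresh, then no label or transition in the data involves $S_{j,k_j}$. The conditioning then also determines the data, whether the deployed episode reaches stage $j$, and its point $o$ there.

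Suppose that this stage stays in the tube but is not passed. By (B.2),
$$\mathrm{dist}(o,\bar y_j)\le d/32+r_j\le d/16.$$
Also, $o$ agrees with $y_{j,k_j}$ on more than half of $S_{j,k_j}$, and so differs from $\bar y_j$ on those coordinates. Apply (B.1) with $U$ the set where $o$ and $\bar y_j$ differ. It shows that stage $j$ is fresh, reached, in the tube and not passed with probability at most $2^{-r_j}$. These bounds sum to at most $1/16$.

**Step 4: the last stage.** If stage $J+1$ is fresh, the same conditioning shows that neither reaching it nor the input applied there depends on $s_{k_{J+1}}$. No input is within $\gamma$ of both $2\gamma$ and $-2\gamma$. So this stage is fresh, reached and in the tube with probability at most $1/2$.

An active episode that stays in the tube must fall under one of Steps 2, 3 and 4. It therefore stays in the tube with probability at most $\frac1{16}+\frac1{16}+\frac12=\frac58$. The failure probability is at least $4\varepsilon\cdot\frac38>\varepsilon$. $\square$

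### B.2 Proof of Proposition 3.3

Let $X=b(T-1)\ge12$, $m=\lfloor X/(4\log X)\rfloor\ge1$ and $\eta=B/\sqrt{2m}$. Take orthonormal vectors $e_0,\dots,e_m$ and independent uniform signs $s_0,\dots,s_m$. Set
$$\theta_\star=\frac B{\sqrt2}s_0e_0+\eta\sum_{k=1}^ms_ke_k.$$

An episode is active with probability $16\varepsilon$, and otherwise starts in the absorbing state. An active episode has a uniform type $k\in[m]$, and shows the feature $e_k$ for $T-1$ steps. Its state stores the type, the time, and the past inputs.

Write $\zeta_t=u_t-\eta s_k$. The last state is a *trap*, with feature $e_0$, if $|\zeta_t|\le\gamma$ at all of these steps and $|\sum_t\zeta_t|\ge\eta(T-1)$. Otherwise it is absorbing.

In a demonstration, the variables $\zeta_t\mathbf 1\{|\zeta_t|\le\gamma\}$ are bounded martingale differences, by symmetry. By Azuma's inequality, an active demonstration reaches the trap with probability at most
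$$2e^{-X/(4m)}\le2/X\le1/m.$$

Suppose $n\le m/(64\varepsilon)$, and condition on the deployed episode being active. Its type $k$ appears in the data with probability at most $1/4$, and so does the trap. When neither appears, $s_k$ and $s_0$ are uniform and independent of the first $T-1$ deployed inputs.

For any such inputs, at least one value of $s_k$ gives $|\sum_t\zeta_t|\ge\eta(T-1)$. In that case, the episode has either left the tube or reached the trap. The two possible trap labels are $\sqrt2B>2\gamma$ apart, so the input there is outside the tube with probability at least $1/2$. The failure probability is thus at least $16\varepsilon/8>\varepsilon$.

If $\zeta_t\equiv0$ in demonstrations, they never reach the trap, and the argument works for every $m$. $\square$

## C Proof of Theorem 5.1

**Lemma C.1.** *If $V\ne\emptyset$ and $|a-p_V^\alpha(z)|\ge3\alpha$, then $\mathrm{fat}_\alpha(V^\alpha(z,a))<\mathrm{fat}_\alpha(V)$.*

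*Proof.* Otherwise, by the choice of $p_V^\alpha$, both $V^\alpha(z,a)$ and $V^\alpha(z,p_V^\alpha(z))$ have dimension $\mathrm{fat}_\alpha(V)$. Their values at $z$ lie in intervals at least $\alpha$ apart. Joining their shattered trees under a root labelled $z$ gives a deeper tree shattered by $V$, a contradiction. $\square$

It follows that Algorithm 3 makes at most $M$ releases, for any $h$.

**Safety of the demonstrations.** With probability at least $1-\delta$, all $qT$ noise values are at most $\alpha$ in magnitude. When $h=\pi_\star$, the set $V$ then always contains $\pi_\star$, and every output is within $4\alpha=\gamma$ of its label.

**Part (a).** The claimed bound exceeds one if $\eta>\lambda$, so assume $\eta\le\lambda$. Let $\tilde\pi(z)$ be $\hat\pi(z)$ clipped to $[\pi_\star(z)-\eta,\pi_\star(z)+\eta]$. Write $\mathbb Q_h$ for the trajectory law of Algorithm 3 around $h$.

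An output reveals whether it was a release, so the history determines $V$. Fix a history. Let $\mu$ and $\mu'$ be the densities of the next output under $\pi_\star$ and $\tilde\pi$, with respect to Lebesgue measure plus an atom at $p_V^\alpha(z)$. Let $\varrho$ be the probability of a release under $\mu$, and put $\chi=e^{\eta/\lambda}-1\le2\eta/\lambda$.

The two underlying Laplace densities have ratio within $e^{\pm\eta/\lambda}$. Hence $|\mu-\mu'|\le\chi\min\{\mu,\mu'\}$ pointwise.

The integral of $|\mu-\mu'|$ over the release region is therefore at most $\chi\varrho$. At the atom, $|\mu-\mu'|$ is the absolute difference of the two release probabilities, which is also at most $\chi\varrho$. So
$$\mathrm{KL}(\mu\|\mu')\le\int\frac{(\mu-\mu')^2}{\mu'}\le\chi\int|\mu-\mu'|\le2\chi^2\varrho.$$
The expected sum of $\varrho$ over an episode is the expected number of releases, which is at most $M$. By the chain rule,
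$$\mathrm{KL}(\mathbb Q_{\pi_\star}\|\mathbb Q_{\tilde\pi})\le8M\eta^2/\lambda^2.$$

Let $E$ be the event that the trajectory leaves the tube or visits a state with $\|\hat\pi(x)-\pi_\star(x)\|_\infty>\eta$. With shared randomness, the runs around $\hat\pi$ and $\tilde\pi$ coincide until the first such state. Hence $\mathbb Q_{\hat\pi}(E)=\mathbb Q_{\tilde\pi}(E)$. Also, $\mathbb Q_{\pi_\star}(E)\le\delta+\mathrm{err}_\eta(\hat\pi)$. Inequality (A.1) now gives
$$\mathbb Q_{\hat\pi}(E)\le2\delta+2\,\mathrm{err}_\eta(\hat\pi)+16M\eta^2/\lambda^2,$$
which is the claim.

**Part (b).** Collect $n$ demonstrations with $\delta=\varepsilon/8$. Put $\alpha'=\eta/3$ and $V_0=\Pi$, and process the demonstrations in order. If demonstration $i$ contains a query $z$ with $|\pi_\star(z)-p^{\alpha'}_{V_{i-1}}(z)|>\eta$, take the first such query and set $V_i=V_{i-1}^{\alpha'}(z,\pi_\star(z))$. Otherwise set $V_i=V_{i-1}$.

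Every $V_i$ contains $\pi_\star$. By Lemma C.1, there are at most $\mathrm{fat}_{\eta/3}(\Pi)$ updates. Given the earlier demonstrations, the probability of an update at step $i$ is $\mathrm{err}_\eta(p^{\alpha'}_{V_{i-1}})$.

Let $\hat\pi=p^{\alpha'}_{V_I}$, with $I$ uniform on $\{0,\dots,n-1\}$. Then
$$\mathbb E\,\mathrm{err}_\eta(\hat\pi)\le\mathrm{fat}_{\eta/3}(\Pi)/n\le\varepsilon/4.$$
By part (a), the failure probability is at most $\varepsilon/4+\varepsilon/2+\varepsilon/4=\varepsilon$. $\square$
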